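# Simulation Budget Allocation with Regression for Ellipsoidal Partitions of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression metamodels can greatly reduce the number of simulation runs needed to select the best design. The partitioning optimal simulation design (POSD) method fits a quadratic on each partition of a one-dimensional domain and allocates runs by approximate rules, with no bound on the resulting loss. We give an explicit rule, both between and within partitions, for ellipsoidal partitions of any dimension. We assume quadratic means and normal noise. Correct selection means that the best design beats every design that is worse by at least a given tolerance, and each partition must contain a design that is worse by at least twice that tolerance. For every target probability of at least 0.9, the rule meets the target with a budget within a universal factor of the best static allocation. The factor is large, but it does not depend on the dimension, the number of partitions, the means or the variances. We prove the same guarantee for exact selection on equally spaced one-dimensional grids. In dimension $d$, allocations with the optimal large deviations rate can need order $d$ times the minimum budget, and allocations based on gaps and variances alone can need order $d^3$ times the minimum.

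**Keywords:** simulation; budget allocation; regression; ranking and selection

## 1 Introduction

When designs are compared by stochastic simulation, each estimate needs many runs, and the placement of those runs determines how reliably the best design is found. Ranking and selection (R&S) procedures address this problem. The optimal computing budget allocation approach of Chen et al. [8] maximizes an approximation of the probability of correct selection (*PCS*). Glynn and Juneja [12] maximize the exponential rate at which the probability of false selection decays.

Brantley et al. [5] pool the runs through a quadratic regression. Brantley, Lee, Chen and Xu [6] fit a separate quadratic on each partition of a one-dimensional domain. Their main result, Theorem 3 of [6], gives the POSD allocation. It is derived from bounds on an approximate *PCS* and from asymptotic simplifications, and its distance from the optimum is not bounded. The authors identify higher dimensions as an open difficulty and suggest a link with trust-region methods [7]. Xiao et al. [20] and Gao et al. [11] later derived rules for partitioned domains from large deviations rates, again with one-dimensional metamodels. For independent designs, Shi et al. [17] study finite-budget corrections to such rules.

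The closest general results concern linear bandits. Soare et al. [18] express the oracle allocation as an optimal design problem. For finite linear models, Katz-Samuels et al. [13] characterize the budget of static least squares selection, up to universal constants, through a minimization of Gaussian widths over allocations. This characterization is implicit. In our setting it is an optimization over measures on the partitions, and it does not show how the budget or the allocation depends on the response surface. We solve this allocation problem explicitly, up to a universal factor, for arbitrary quadratics. They may be nonconvex, flat in some directions, or minimized on the boundary.

Three features of the answer have precedents. The squared trace of the inverse square root of the Hessian governs asymptotic simple regret for a convex quadratic (Yu et al. [21]). A cubic dependence on dimension occurs in nonadaptive phase retrieval (Lattimore and Hao [15]). Dividing the error probability in proportion to difficulty is the idea behind gap entropy [9,3].

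We determine i) how large the total budget must be, ii) how to divide it among the partitions, and iii) which points to simulate in each partition and how often. Each partition is summarized by its gap and two $d\times d$ matrices. The rule uses $O(d^2)$ points per partition, and its guarantee concerns the exact *PCS* at a finite budget.

Section 2 states the problem, and Section 3 bounds the *PCS*. Section 4 gives the allocations and a sequential version. Section 5 compares them with other rules, and Section 6 concludes. The main proofs are in the appendices.

## 2 Problem Setting and Regression Framework

There are $m\ge2$ partitions, each a solid ellipsoid in $\mathbb R^d$. They may be intervals, trust regions, or the operating regions of different system configurations. An affine change of variables maps each one to the unit ball $\mathbb B$. A run at $x$ in partition $h$ returns

$$y_h(x)+N(0,\sigma_h^2),\qquad y_h(x)=\beta_{h0}+\beta_h^tx+x^tA_hx, \tag{1}$$

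independently of all other runs. Here $\sigma_h>0$ and $A_h$ is any symmetric matrix.

An *allocation* fixes in advance $N_h$ run locations in each partition, with repetitions allowed, such that the least squares fit $\hat y_h$ is unique. Its budget is $T=\sum_hN_h$. The errors $e_h=\hat y_h-y_h$ are independent centered Gaussian quadratics, and their laws do not depend on the means.

Fix a minimizer $x_h$ of $y_h$ on $\mathbb B$ and a partition $B$ with the smallest minimum. Define the gaps $\Delta_h(x)=y_h(x)-y_B(x_B)$. On a continuous domain we need a tolerance $\varepsilon>0$, and we assume that

$$\max_{x\in\mathbb B}\Delta_h(x)\ge2\varepsilon\quad\text{for every }h. \tag{2}$$

We use the criterion of [6], with comparisons inside the tolerance omitted:

$$PCS=P\{\hat y_B(x_B)<\hat y_h(x)\text{ whenever }\Delta_h(x)\ge\varepsilon\}. \tag{3}$$

On this event, every design with the smallest fitted value has a gap below $\varepsilon$. Our benchmark is

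$$T^*(\alpha)=\min\{T:\text{ some allocation with budget }T\text{ has }PCS\ge1-\alpha\}.$$

As in [6], an allocation rule may depend on the means and variances. Section 4 also treats unknown means.

We use two standard variance bounds. First, by the Gauss–Markov theorem, least squares estimates every linear functional with no more variance than any other linear unbiased estimator. Second, for a linear functional $\ell$, a nonzero quadratic $\phi$, and run locations $\xi_1,\dots,\xi_{N_h}$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\ell(e_h)\ge\frac{\sigma_h^2\,\ell(\phi)^2}{\sum_n\phi(\xi_n)^2}. \tag{4}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|z\|_M^2=z^tMz$.

## 3 Bounds on the *PCS*

This section reduces the infinitely many comparisons in (3) to conditions on the fitted level, gradient and curvature of each partition. Put $g_h=\Delta_h+\varepsilon$ and $\delta_h=g_h(x_h)>0$, and define the event

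$$\mathcal E(\rho)=\{|e_h(x)-e_B(x_B)|\le\rho\,g_h(x)\text{ for all }h\text{ and }x\in\mathbb B\}.$$

**Lemma 1** *If $\rho<1/2$, then $PCS\ge P\{\mathcal E(\rho)\}$. Under (2), $P\{\mathcal E(898)\}\ge2\,PCS-1$.*

**Proof:** The first claim holds because $g_h\le2\Delta_h$ wherever $\Delta_h\ge\varepsilon$.

For the second, let $E=e_h-e_B(x_B)$. The errors are symmetric in law. Hence, with probability at least $2\,PCS-1$, we have $|E|\le\Delta_h$ on $\{\Delta_h\ge\varepsilon\}$ for every $h$.

Suppose $\Delta_h(x)<\varepsilon$. By (2), there is a segment in $\mathbb B$ that starts at $x$ and ends where $\Delta_h$ first reaches $2\varepsilon$. Parametrize it by $[0,1]$. Since $|\Delta_h-\varepsilon|\le\varepsilon$ on it, Markov's polynomial inequality bounds the derivative of $\Delta_h$ by $8\varepsilon$. Thus $\Delta_h\ge\varepsilon$ on $[7/8,1]$, and so $|E|\le2\varepsilon$ there. Chebyshev's extrapolation bound gives $|E(x)|\le(2\cdot15^2-1)\,2\varepsilon\le898\,g_h(x)$. ∎

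The S-lemma [16] states that if a quadratic $f$ is nonnegative on $\mathbb B$, then for some $\nu\ge0$ we have $f(x)\ge\nu(1-|x|^2)$ on all of $\mathbb R^d$. Therefore

$$\mathcal I_h=\{\nu\ge0:\ g_h(x)\ge\nu(1-|x|^2)\text{ for all }x\in\mathbb R^d\}$$

is a nonempty closed subinterval of $[0,g_h(0)]$. Let $\nu_h$ be its midpoint, and define

$$W_h=A_h+\nu_hI,\qquad \kappa_h=\min\{\nu_h,\lambda_{\min}(W_h)\},\qquad V_h=\delta_hW_h+\kappa_h^2x_hx_h^t. \tag{5}$$

Dropping $h$, let $w_1\le\dots\le w_d$ be the eigenvalues of $W$, with orthonormal eigenvectors $u_i$. Let $v_j$ be the eigenvalues of $V$, with orthonormal eigenvectors $r_j$. The next lemma shows that $V$ and $W$ measure the tolerable gradient and curvature errors.

**Lemma 2** *Fix a partition and write $x_0$ for its minimizer. Then $w_1\ge\delta/4$. Let $E(x)=q^tz+z^tQz$, where $z=x-x_0$ and $Q$ is symmetric, and put $Q_{ij}=u_i^tQu_j$.*

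*(a) On $\mathbb B$,*

$$|E|\le\left(\tfrac{13}4\|q\|_{V^{-1}}+4\|W^{-1/2}QW^{-1/2}\|\right)g.$$

*(b) Let $\theta=0$ if $\nu\le w_1$, and $\theta=1$ otherwise. If $|E|\le g$ on $\mathbb B$, then*

$$\|q-2\theta Q_{11}x_0\|_{V^{-1}}\le16,\qquad \sum_{j\ne i}\frac{Q_{ij}^2}{w_iw_j}\le16\quad\text{for every }i.$$

**Proof:** Put $J=1-|x|^2$ and $G=g-\nu J\ge0$. If $\nu'\in\mathcal I$, then $2\nu-\nu'\in\mathcal I$, so

$$\nu'\le2\nu,\qquad g-\nu'J\le2G\quad\text{on }\mathbb R^d. \tag{6}$$

Apply the S-lemma to $g-\delta(1+|x|^2)/2$ and then use (6). This gives $G\ge\delta(1+|x|^2)/4$. The quadratic part of $G$ is $W$, so $w_1\ge\delta/4$.

On $\mathbb B$, both $G$ and $\nu J$ lie between $0$ and $g$. Also, $\sqrt G$ is a norm of the vector $(1,x)$. The triangle inequality gives

$$\left|\sqrt{G(x)}-\|z\|_W\right|\le\sqrt{G(x_0)}\le\sqrt\delta\quad\text{on }\mathbb R^d. \tag{7}$$

(a) By (7), $\|z\|_W^2\le4g(x)$ on $\mathbb B$. The identity $2x_0^tz=J(x_0)-J(x)-|z|^2$ then gives $\kappa|x_0^tz|\le5g(x)/2$. Hence $\|z\|_V^2\le4g^2+25g^2/4\le(13g/4)^2$, and (a) follows.

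(b) The S-lemma gives $\nu_\pm\ge0$ with $g\pm E\ge\nu_\pm J$ on $\mathbb R^d$. Put $\nu'=(\nu_++\nu_-)/2$ and $\mu=(\nu_+-\nu_-)/2$. Then $\nu'\in\mathcal I$. By (6) and (7), $|\mu|\le2\nu$ and

$$|E-\mu J|\le g-\nu'J\le4(\delta+\|z\|_W^2)\quad\text{on }\mathbb R^d.$$

Up to an additive constant, $E-\mu J$ equals $(q+2\mu x_0)^tz+z^t(Q+\mu I)z$. Letting $|z|\to\infty$ shows that

$$\|W^{-1/2}(Q+\mu I)W^{-1/2}\|\le4.$$

This gives the bound on each row, and also $|Q_{11}+\mu|\le4w_1$.

Taking the odd part in $z$ on $\|z\|_W^2=\delta$, and using $V\succeq\delta W$, gives $\|q+2\mu x_0\|_{V^{-1}}\le8$. For either value of $\theta$ we have $|\mu+\theta Q_{11}|\le4\kappa$. Since $\kappa\|x_0\|_{V^{-1}}\le1$, the remaining bound follows. ∎

## 4 Approximately Optimal Allocations

Let $\eta_h=\delta_h$ for $h\ne B$, and let $\eta_B=\min_{h\ne B}\delta_h$. Define

$$F_h=\sigma_h^2\left[(\operatorname{tr}V_h^{-1/2})^2+\operatorname{tr}W_h^{-1}\,(\operatorname{tr}W_h^{-1/2})^2\right], \tag{8a}$$

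$$H_h=\sigma_h^2\left[\eta_h^{-2}+\operatorname{tr}V_h^{-1}+(\operatorname{tr}W_h^{-1})^2\right]. \tag{8b}$$

The quantity $F_h$ is a fixed cost, and $H_h$ is the cost per unit of log confidence. With $H=\sum_hH_h$, put

$$L_h=\ln\frac{4H}{\alpha H_h},\qquad \Gamma(\alpha)=md^2+\sum_{h=1}^m(F_h+H_hL_h). \tag{9}$$

Table 1 defines the rule. The index $h$ is dropped, and $K$ is a numerical constant. Counts are rounded up, and a point that is listed several times receives separate runs each time.

**Table 1.** Allocation within a partition with minimizer $x_0$.

| Purpose | Support points | Runs at each point |
|---|---|---|
| Level | $x_0$ | $K\sigma^2L/\eta^2$ |
| Gradient, $1\le j\le d$ | $\pm r_j$ and $(x_0\pm r_j)/2$ | $K\sigma^2(\sqrt{v_j}\operatorname{tr}V^{-1/2}+L)/v_j$ |
| Curvature, $1\le i\le j\le d$ | $(\pm u_i\pm u_j)/2$ | $K\sigma^2(\sqrt{w_j}\operatorname{tr}W^{-1/2}+L)/(w_iw_j)$ |

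The curvature points follow the pairwise pattern of Box and Behnken [4].

**Theorem 3** *Assume (1) and (2), and let $0<\alpha\le0.1$.*

*(a) The allocation in Table 1 with $K=10^4$ has $PCS\ge1-\alpha$. It uses at most $2d^2+6d+1$ support points in each partition, and*

$$N_h\le9d^2+4K(F_h+H_hL_h). \tag{10}$$

*(b) Every allocation with $PCS\ge1-\alpha$, whatever its support, has $N_h\gtrsim F_h$ for every $h$, and $T\gtrsim\Gamma(\alpha)$.*

*Consequently $T^*(\alpha)\asymp\Gamma(\alpha)$, and the rule uses at most a universal multiple of $T^*(\alpha)$ runs.*

**Proof:** See Appendix A.

Computing the rule takes two eigendecompositions per partition and some scalar root finding. Indeed, $x_h$ solves a trust-region subproblem. The interior of $\mathcal I_h$ consists of those $\nu>0$ for which $A_h+\nu I\succ0$ and

$$g_h(0)-\nu-\tfrac14\beta_h^t(A_h+\nu I)^{-1}\beta_h>0,$$

and the left side is concave in $\nu$ on that range.

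We next consider the discrete problem of [6] on equally spaced grids. Each partition consists of $k\ge3$ equally spaced points running from $-1$ to $1$, and only these points may be simulated or selected. All minimizers and gaps now refer to the grid. The best design is assumed to be unique, and *PCS* is the probability of selecting it exactly. Put

$$\eta_h=\min_x\Delta_h(x)\ \ (h\ne B),\qquad \eta_B=\min_{h\ne B}\eta_h,\qquad s=\min_{x\ne x_B}\frac{\Delta_B(x)}{|x-x_B|}.$$

Replace (8b) by $H_h=\sigma_h^2\eta_h^{-2}$ for $h\ne B$ and $H_B=\sigma_B^2(\eta_B^{-2}+s^{-2})$. Define $L_h$ by (9).

**Theorem 4** *In this grid problem, let $0<\alpha\le0.1$. In partition $h$, take $\lceil98H_hL_h\rceil$ runs at each endpoint and at a grid point nearest the center. Then $PCS\ge1-\alpha$, and the budget is at most a universal multiple of $T^*(\alpha)$. Moreover, $T^*(\alpha)\asymp m+\sum_hH_hL_h$, uniformly in $k$.*

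**Proof:** See Appendix A.

Returning to ellipsoidal partitions, suppose the means are unknown. The rule can then be applied with successively halved tolerances, following the phased design idea of [10,13].

**Algorithm 1 (Sequential allocation)**

**INPUT:** the variances, $\varepsilon$, $\alpha\le0.1$, and an integer $S\ge0$ with $2^S\varepsilon\ge\max_{h,x}\Delta_h(x)$.

**INITIALIZE:** Put $\varepsilon_j=2^{S-j}\varepsilon$, and set $\hat g_h\equiv\varepsilon_0$ for all $h$.

**LOOP** for $j=0,\dots,S$:

- **ALLOCATE:** Compute Table 1 with $\hat g$ in place of $g$, error probability $\alpha/(S+1)$, and $K=10^6$.
- **SIMULATE:** Perform these runs and fit each $\hat y_h$ from them alone.
- **UPDATE:** Set $\hat g_h=\hat y_h-\min_{h',x}\hat y_{h'}(x)+\varepsilon_{j+1}$.

**OUTPUT:** a design that minimizes the last fit.

**Corollary 5** *Under (1), with probability at least $1-\alpha$, Algorithm 1 returns a design with gap below $\varepsilon$ and uses $\lesssim(S+1)\,\Gamma(\alpha/(S+1))$ runs.*

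**Proof:** See Appendix A.

## 5 Comparison with Other Allocations

The comparisons in this section are analytical.

### 5.1 Effect of the response shape

Table 2 evaluates (8), up to universal factors, for a non-best partition with $\sigma=1$, $d\ge2$ and $\lambda\ge\delta$. The midpoint is $\nu=\delta/2$ in the first two rows and $\nu=(\delta+\lambda)/2$ in the third.

**Table 2.** Costs of three partitions with the same smallest gap.

| Shape | $g(x)$ | $F$ | $H$ |
|---|---|---|---|
| Flat | $\delta$ | $d^3/\delta^2$ | $d^2/\delta^2$ |
| Bowl | $\delta+\lambda x^tx$ | $d^2/(\delta\lambda)+d^3/\lambda^2$ | $(1/\delta+d/\lambda)^2$ |
| Slope | $\delta+\lambda(1-u^tx)$, $u$ a unit vector | $d^2/(\delta\lambda)+d^3/\lambda^2$ | $(1/\delta+d/\lambda)^2$ |

When between-partition comparisons dominate, POSD gives the non-best partitions shares proportional to variance divided by squared gap. We call this the *gap rule*. Table 2 shows that it matches the costs of sharply curved partitions, but that flat partitions need far more runs.

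### 5.2 Gap-based and rate-optimal allocations

Sampling proportions are *rate-optimal* if they maximize

$$\inf_{h,x:\ \Delta_h(x)\ge\varepsilon}\ \frac{\Delta_h(x)^2}{\operatorname{Var}(e_h(x)-e_B(x_B))} \tag{11}$$

for a given total budget, with fractional counts allowed.

**Proposition 6** *For every $d\ge2$ there is a problem with $m=3$ satisfying (1) and (2) with the following properties. An allocation with $PCS\ge0.9$ needs $T\gtrsim d^3\,T^*(0.1)$ if its partition shares follow the gap rule. It needs $T\gtrsim d\,T^*(0.1)$ if its partition shares are rate-optimal.*

**Proof:** Take unit variances, $\varepsilon=1/d$, and

$$y_1=\lambda|x|^2,\qquad y_2=\varepsilon+\lambda|x|^2,\qquad y_3=d^{3/2}\varepsilon.$$

For large $\lambda$, (8) gives $\Gamma(0.1)\asymp F_3\asymp\varepsilon^{-2}$. By Theorem 3, every allocation with $PCS\ge0.9$ has $N_3\gtrsim T^*(0.1)$. The gap rule has $N_3/N_2=d^{-3}$, which proves the first claim.

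Scale a rate-optimal allocation so that (11) equals one. It then has the least total mass among allocations for which (11) is at least one. The comparison with the center of partition 2 forces $\operatorname{Var}e_1(0)\le\varepsilon^2$, so $N_1\ge\varepsilon^{-2}$ by (4).

Put $D=(d+1)(d+2)/2$. By the Kiefer–Wolfowitz theorem [14], mass $n$ in partition 3 can keep all its prediction variances at most $D/n$. Minimality therefore gives $N_3\le D/((d^3-1)\varepsilon^2)$. The share of partition 3 is thus $\lesssim1/d$. ∎

### 5.3 Box-shaped partitions

Some restriction on the shape of the partitions is necessary for an efficiently computable rule.

**Proposition 7** *Replace $\mathbb B$ by $[-1,1]^d$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with rational inputs always returns an allocation, with counts in binary, that has $PCS\ge0.9$ and $T\le2^dT^*(0.1)$.*

**Proof:** For a graph on $d$ vertices, let $c(x)$ be the sum of $(1-x_ix_j)/2$ over its edges, where $x_i$ now denotes a coordinate. The maximum of $c$ on the cube is the maximum cut size $n^*$. For an integer $n\ge n^*$, take unit variances, $\varepsilon=2^{-d}$, $y_1=|x|^2/\varepsilon$ and $y_2=n-c(x)+2\varepsilon$.

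If $n=n^*$, partition 2 has a design with gap $2\varepsilon$, so (4) gives $T^*(0.1)\gtrsim4^d$.

If $n>n^*$, then $\Delta_2\ge1$. Polynomially many runs at $0$, the signed coordinate vectors and their pairwise sums make the total absolute error of all coefficients less than one, with probability at least 0.9. On that event $|e_2(x)-e_1(0)|<1$. Also $|e_1(x)-e_1(0)|<|x|\le\Delta_1(x)$ whenever $\Delta_1(x)\ge\varepsilon$. So $T^*(0.1)$ is polynomial in $d$.

Decrease $n$ starting from the number of edges. For large $d$, the first value whose returned budget exceeds $3^d$ is $n^*$. This solves maximum cut. ∎

## 6 Conclusions

For quadratic metamodels on ellipsoidal partitions satisfying (2), formula (9) gives the minimum static budget up to a universal factor at every confidence level of at least 0.9. Table 1 attains it. The formula separates a fixed cost, which large deviations rates do not detect, from the cost of additional confidence. Theorem 4 gives the corresponding guarantee for the discrete POSD problem on equally spaced grids.

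The constants in our proofs are large and have not been optimized, and we make no claim of a numerical improvement over POSD on small problems. The lower bounds concern static allocations and least squares selection. On continuous partitions they concern criterion (3), which is stronger than merely selecting a design within the tolerance. Sharp constants, and the best budget achievable by adaptive sampling, remain to be determined.

## A Proofs of the Allocation Theorems

We use Lemmas 8–10, which are proved in Appendices B and C. Like Lemma 2, they hold for any family $g$ of quadratics that are positive on $\mathbb B$, with $(B,x_B)$ a global minimizer. They do not require (2).

**Proof of Theorem 3:** Lemma 8 gives (10), the support size, and $P\{\mathcal E(0.46)\}\ge1-\alpha$. Lemma 1 then gives (a). If $PCS\ge1-\alpha$, Lemma 1 gives $P\{\mathcal E(898)\}\ge1-2\alpha$, and Lemma 10 gives (b). ∎

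**Proof of Theorem 4:** The central support point lies in $[-1/3,1/3]$. On $[-1,1]$, the three Lagrange polynomials are therefore bounded in absolute value by $1$, $9/8$ and $1$. Their derivatives are bounded by $2$, $9/4$ and $2$.

Each sample mean in partition $h$ has error at most $\sigma_h/(7\sqrt{H_h})$, except with probability at most $e^{-L_h}$. Since $3\sum_he^{-L_h}\le\alpha$, with probability at least $1-\alpha$ we have $|e_h|<\eta_h/2$ for all $h$, and $|e_B'|<s$. These inequalities imply correct selection.

Conversely, suppose $PCS\ge1-\alpha$. By symmetry, with probability at least $1-2\alpha$ we have $|e_h(x)-e_B(x_B)|\le\Delta_h(x)$ at every grid point. Let $x'$ attain the minimum defining $s$. Define

$$\mathcal D_h=\{|e_h(x_h)|\le\eta_h\}\quad(h\ne B),$$

$$\mathcal D_B=\{|e_B(x_B)|\le\eta_B,\ |e_B(x')-e_B(x_B)|\le s|x'-x_B|\}.$$

The first step in the proof of Lemma 10 applies to this event on the grid. It shows that the failure probabilities $\pi_h$ of the events $\mathcal D_h$ satisfy (16).

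Use (4) with $\phi=1$ for the levels, and with $\phi=x$ for the difference quotient in partition $B$. By (13), $N_h\gtrsim H_h\ln(1/\pi_h)$. Now (17) gives $T\gtrsim\sum_hH_hL_h$. Finally, $T\ge3m$ because the fits are unique. ∎

**Proof of Corollary 5:** Here $x$ denotes a design in any partition. Put $\alpha'=\alpha/(S+1)$. Conditionally on the past, Lemma 8 applies at each stage. Hence, with probability at least $1-\alpha$, every stage satisfies

$$|e(x)-e(x')|\le(\hat g(x)+\hat g(x'))/20\quad\text{for all }x,x'.$$

On this event, we claim that at the start of stage $j$,

$$(\Delta+\varepsilon_j)/2\le\hat g\le2(\Delta+\varepsilon_j).$$

This holds for $j=0$. If it holds at stage $j$, then

$$|e(x)-e(x')|\le0.1\,(\Delta(x)+\Delta(x')+2\varepsilon_j).$$

Taking $x'$ to be the true minimizer, and then the fitted minimizer, gives

$$0.9\Delta-0.2\varepsilon_j\le\hat y-\min\hat y\le1.1\Delta+0.2\varepsilon_j.$$

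Adding $\varepsilon_{j+1}=\varepsilon_j/2$ proves the claim for the next stage. At $j=S$, the left inequality shows that the output has gap at most $2\varepsilon/9$.

To bound the cost, fix a value of $\hat g$ that satisfies the claim, so that $\hat g\ge g/2$. By Lemma 8, the rule for the true $g$ attains $\mathcal E(1/2)$ with probability at least $1-\alpha'$, using $\lesssim\Gamma(\alpha')$ runs. If $\tilde x$ minimizes $\hat g$, that event implies

$$|e(x)-e(\tilde x)|\le(g(x)+g(\tilde x))/2\le2\hat g(x).$$

Lemma 10, applied to the family $\hat g$, shows that the value of (9) for $\hat g$ and $\alpha'$ is $\lesssim\Gamma(\alpha')$. By (10), the same bound holds for the cost of the stage. ∎

## B Within Partition Allocations

We use two facts about a continuous centered Gaussian process $X$ on a compact set [1].

- **Sudakov–Fernique:** $E\sup X\le E\sup Y$ whenever $Y$ is another such process whose increments have variances at least as large as those of $X$.
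- **Borell–TIS:** $P\{\sup X>E\sup X+t\}\le e^{-t^2/(2v)}$ for $t>0$ whenever all variances of $X$ are at most $v$.

**Lemma 8** *For any $K>0$, Table 1 defines an allocation with at most $2d^2+6d+1$ support points per partition. It satisfies (10) and $P\{\mathcal E(46/\sqrt K)\}\ge1-\alpha$.*

**Proof:** Fix a partition. All listed points lie in $\mathbb B$, and there are $1+4d+2d(d+1)\le9d^2$ of them. Summing the counts gives (10), since

$$\sum_{i\le j}w_i^{-1}w_j^{-1/2}\le\operatorname{tr}W^{-1}\operatorname{tr}W^{-1/2}.$$

Every quadratic $y$ with quadratic part $A$ satisfies

$$r_j^t\nabla y(x_0)=2\left[y\!\left(\tfrac{x_0+r_j}2\right)-y\!\left(\tfrac{x_0-r_j}2\right)\right]-\tfrac12\left[y(r_j)-y(-r_j)\right],$$

$$u_i^tAu_j=\tfrac12\sum_{a,b\in\{-1,1\}}ab\;y\!\left(\tfrac{au_i+bu_j}2\right).$$

Substituting sample means gives independent unbiased estimators of these quantities. Their variances are $8.5\sigma^2/n$ and $\sigma^2/n$ respectively, where $n$ is the relevant count in Table 1. Together with the sample mean at $x_0$, they estimate the whole quadratic, so the least squares fit is unique.

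We compute variances for these estimators. By Gauss–Markov, the resulting bounds hold for all linear functionals of the least squares error $e(x_0)+q^tz+z^tQz$.

*Level.* We have $|e(x_0)|\le\eta\sqrt{2/K}$, except with probability at most $e^{-L}$.

*Gradient.* The estimated coordinate $j$, divided by $\sqrt{v_j}$, has variance at most

$$\frac{8.5}K\min\left\{\frac{v_j^{-1/2}}{\operatorname{tr}V^{-1/2}},\ \frac1L\right\}.$$

Thus $E\|q\|_{V^{-1}}\le\sqrt{8.5/K}$, and every unit projection of $V^{-1/2}q$ has variance at most $8.5/(KL)$. By Borell–TIS, $\|q\|_{V^{-1}}\le7.04/\sqrt K$, except with probability at most $e^{-L}$.

*Curvature.* We use a Gaussian comparison of the kind in [19]. Put $p_i=w_i^{-1/2}/\operatorname{tr}W^{-1/2}$, so that $\sum_ip_i=1$. The estimated entry $(i,j)$, divided by $\sqrt{w_iw_j}$, has variance

$$s_{ij}\le\min\{p_i,p_j,1/L\}/K.$$

For $|a|\le1$, let $X(a)=\sum_{i,j}a_ia_jQ_{ij}/\sqrt{w_iw_j}$. Then $\operatorname{Var}X(a)\le2/(KL)$, and

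$$\begin{aligned}\operatorname{Var}(X(a)-X(b))&\le2\sum_{i,j}s_{ij}(a_ia_j-b_ib_j)^2\\&\le2\sum_{i,j}s_{ij}(a_i-b_i)^2(a_j+b_j)^2\le\frac8K\sum_ip_i(a_i-b_i)^2.\end{aligned}$$

The middle inequality holds because $a_ia_j-b_ib_j$ is the average of $(a_i-b_i)(a_j+b_j)$ and $(a_j-b_j)(a_i+b_i)$.

Compare $X$ with $Y(a)=\sqrt{8/K}\sum_i\sqrt{p_i}\,a_iZ_i$, where the $Z_i$ are independent standard normals. This gives $E\sup X\le\sqrt{8/K}$. Apply Borell–TIS to $X$ and $-X$ with $t=2/\sqrt K$. We obtain $\|W^{-1/2}QW^{-1/2}\|\le4.83/\sqrt K$, except with probability at most $2e^{-L}$.

Over all partitions, the exceptional probabilities sum to at most $4\sum_he^{-L_h}=\alpha$. Outside these exceptions, Lemma 2(a) gives $|e_h(x)-e_h(x_h)|\le42.2\,g_h(x)/\sqrt K$. For $h\ne B$, both $\eta_h$ and $\eta_B$ are at most $g_h(x)$, so the two level errors add at most $2\sqrt2\,g_h(x)/\sqrt K$. The total is below $46\,g_h(x)/\sqrt K$. ∎

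For the converse, put $\rho=898$ and

$$\mathcal D_h=\{|e_h(x_h)|\le\rho\eta_h,\ \ |e_h(x)-e_h(x_h)|\le2\rho g_h(x)\text{ on }\mathbb B\}. \tag{12}$$

**Lemma 9** *For any allocation, if $\mathcal D_h$ fails with probability at most $\pi\in(0,0.4]$, then $N_h\gtrsim F_h+H_h\ln(1/\pi)$.*

**Proof:** Put $\Lambda=\ln(1/\pi)>0.9$. We first show that if a centered Gaussian vector $\zeta$ has $P\{|\zeta|>R\}\le\pi$ and $\operatorname{Var}\zeta_j\ge\gamma_j/I_j$, with $\gamma_j,I_j>0$, then

$$R^2\sum_jI_j\gtrsim\Big(\sum_j\sqrt{\gamma_j}\Big)^2+\Lambda\sum_j\gamma_j. \tag{13}$$

The upper $\pi/2$ quantile of the standard normal is $\gtrsim\sqrt\Lambda$. So every unit projection of $\zeta$ has variance $\lesssim R^2/\Lambda$, which gives the second term of (13).

The Gaussian Poincaré inequality bounds $\operatorname{Var}|\zeta|$ by the largest such variance, and the median of $|\zeta|$ is at most $R$. Hence $\sum_j\gamma_j/I_j\le E|\zeta|^2\lesssim R^2$. Cauchy–Schwarz gives the first term. No independence among the coordinates of $\zeta$ is needed.

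Drop $h$, let $\xi_1,\dots,\xi_N\in\mathbb B$ be the run locations, and write $e=e(x_0)+q^tz+z^tQz$. On $\mathcal D_h$, Lemma 2(b) applies to $(e-e(x_0))/(2\rho)$.

*Level.* By (4) with $\phi=1$, and then (13), we have $N\gtrsim\sigma^2\Lambda/\eta^2$.

*Gradient.* Let $\zeta_j=r_j^t(q-2\theta Q_{11}x_0)/\sqrt{v_j}$, so that $|\zeta|\le32\rho$ on $\mathcal D_h$. Use (4) with $\phi(x)=r_j^tx$, which has no quadratic part. It gives

$$\operatorname{Var}\zeta_j\ge\frac{\sigma^2}{v_jI_j},\qquad I_j=\sum_n(r_j^t\xi_n)^2.$$

Since $\sum_jI_j\le N$, (13) gives

$$N\gtrsim\sigma^2\left[(\operatorname{tr}V^{-1/2})^2+\Lambda\operatorname{tr}V^{-1}\right]. \tag{14}$$

*Curvature.* Put $b_i=1/w_i$. For each $i$, the vector $(\sqrt{b_ib_j}\,Q_{ij})_{j\ne i}$ has norm at most $8\rho$ on $\mathcal D_h$. For $j\ne i$, use (4) with $\phi(x)=(u_i^tx)(u_j^tx)$. It gives

$$\operatorname{Var}Q_{ij}\ge\frac{\sigma^2}{4I_{ij}},\qquad I_{ij}=\sum_n(u_i^t\xi_n)^2(u_j^t\xi_n)^2.$$

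We have $\sum_{i,j}I_{ij}=\sum_n|\xi_n|^4\le N$. Applying (13) for each $i$ and summing gives

$$N\gtrsim\sigma^2\sum_ib_i\Big[\Big(\sum_{j\ne i}\sqrt{b_j}\Big)^2+\Lambda\sum_{j\ne i}b_j\Big]. \tag{15}$$

It remains to restore the terms $j=i$. For $i\ge2$, this at most doubles each inner sum, because $b_i\le b_1$. For $i=1$, it at most doubles the summand and adds $(2+\Lambda)b_1^2$.

Since $\delta\le4w_1$ and $\kappa\le w_1$, we have $u_1^tVu_1\le5w_1^2$. Thus $b_1^2\le5\operatorname{tr}V^{-1}$, and the added term is covered by (14). Combining the level bound with (14) and (15) proves the lemma. ∎

## C Between Partition Allocations

Anderson's inequality [2] states that translating a symmetric convex set cannot increase its probability under a centered Gaussian law.

**Lemma 10** *Let $0<\alpha\le0.1$. If an allocation has $P\{\mathcal E(898)\}\ge1-2\alpha$, then $N_h\gtrsim F_h$ for every $h$, and $T\gtrsim\Gamma(\alpha)$.*

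**Proof:** Let $\pi_h>0$ be the failure probability of the event $\mathcal D_h$ in (12). The first step is to show that

$$\pi_h\le0.4\ \text{ for all }h,\qquad \sum_h\pi_h\le6.5\alpha. \tag{16}$$

Condition on $e_B(x_B)$. The errors in the other partitions remain independent. Anderson's inequality, applied to each in the space of quadratics, gives

$$1-2\alpha\le\prod_{h\ne B}P\{|e_h|\le\rho g_h\text{ on }\mathbb B\}\le\prod_{h\ne B}(1-\pi_h).$$

Hence $\pi_h\le2\alpha$ for $h\ne B$, and $\sum_{h\ne B}\pi_h\le-\ln(1-2\alpha)\le2.5\alpha$.

Choose $h\ne B$ with $\eta_h=\eta_B$. Then $P\{|e_h(x_h)-e_B(x_B)|>\rho\eta_B\}\le2\alpha$. Removing the independent term $e_h(x_h)$ reduces the variance, so the first condition in $\mathcal D_B$ fails with probability at most $2\alpha$. The second condition holds on $\mathcal E(898)$. Thus $\pi_B\le4\alpha$, which proves (16).

Lemma 9 now gives $N_h\gtrsim F_h+H_h\ln(1/\pi_h)$. By the log-sum inequality and (16),

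$$\sum_hH_h\ln\frac1{\pi_h}\ge\sum_hH_h\ln\frac{H}{6.5\,\alpha H_h}\ge\frac19\sum_hH_hL_h. \tag{17}$$

The last step uses $\ln(t/6.5)\ge\frac19\ln(4t)$ for $t=H/(\alpha H_h)\ge10$.

Finally, uniqueness of the fits requires $N_h\ge(d+1)(d+2)/2$ for every $h$. Together these bounds give $T\gtrsim\Gamma(\alpha)$. ∎
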